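\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}

\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\kl}{D_{\mathrm{KL}}}

\title{Information Contributions as Shapley Values:\\ A Short Proof Based on Maximum Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ay, Polani and Virgo divide the mutual information between several inputs and a target among the subsets of the inputs, by averaging Kullback-Leibler divergences over the maximal chains of a lattice. Their main theorem says that the uniform average is a Shapley value under precedence constraints. We give a short, self-contained proof in their setting of finite state sets and an arbitrary joint distribution, zero probabilities included. The proof attaches one number, a maximum entropy, to each node of the lattice. It uses no exponential families, and it assumes neither the Pythagorean theorem of information geometry nor the theorem of Faigle and Kern. The same numbers give brief proofs of the five basic properties of the decomposition, with the `singleton' property in a stronger form.
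\end{abstract}

\section{Introduction}

We are concerned with the question of how the information that inputs $X_1,\dots,X_n$ carry about a target $Y$ should be credited to those inputs, alone and in groups. The partial information decomposition of \citet{WB} is one framework for this. For three or more inputs, however, its axioms cannot be combined with both nonnegativity and the identity axiom of \citet{HSP}, as \citet{RBOJ} showed.

\citet{APV} proposed a coarser decomposition, built on the constraint lattice of \citet{Zwick} and \citet{JEC}. It has one nonnegative term $I_A$, the \emph{information contribution}, for each set $A$ of inputs. They established five properties of these terms (their Theorem~1). Their main result (their Theorem~2) identifies $I_A$ with the value that \citet{FK} defined for games under precedence constraints, extending that of \citet{Shapley}. In the journal version the construction is called Information Attribution; our theorem numbers and comparisons refer to the 2019 preprint. Subsequently \citet{KVV} studied larger classes of values for the same games. They define random-order values directly from rankings of the players, and refer to Faigle and Kern for the identification of the uniform one.

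The original proof has three layers. It imports the Pythagorean theorem, in the setting of closures of exponential families. It constructs a map from rankings to maximal chains and checks in turn that the map is well defined, injective and surjective. Finally, it imports Faigle and Kern's formula to connect the resulting sum with their axioms.

Here we prove both theorems in full from two brief lemmas, assuming only the strict concavity and subadditivity of entropy. The first lemma observes that chains and rankings are generated by the same rule. The second differentiates the entropy along a line, and shows that every divergence in the construction is a difference of two maximum entropies. After this, the formula in the main theorem follows by cutting a chain at an edge, and the axioms can be checked directly.

The ingredients are classical, and we claim only the economy of the route through them. The correspondence between chains and rankings is standard \citep[Section~3.5]{Stanley}. The entropy identity and its proof by differentiation go back to \citet{Csiszar}; see also \citet[Theorem~3.2]{CS}. Differences of maximum entropies were used to measure interactions by \citet{SSBB}, in a way closely related to \citet{Amari}. Our uniqueness argument is the basis argument of Shapley and of Faigle and Kern. Our additivity argument follows the pattern used for unique information by \citet{BROJA}; see also \citet{RBOMJ}.

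To fix the setting, let $X=(X_1,\dots,X_n)$ and $Y$ have finite state sets and joint distribution $p$. We do not assume that $p$ is strictly positive or that the inputs are independent. We put $V=\{X_1,\dots,X_n\}$, call a subset of $V$ a \emph{predictor}, and write $\fN=2^V$ for the set of all predictors.

Section~\ref{background} proves the two lemmas, and Section~\ref{definition} applies them to the definition of $I_A$. Sections~\ref{properties} and~\ref{example} give the five properties and an example. The main theorem is proved in Section~\ref{games}, which depends only on Sections~\ref{background} and~\ref{definition}.

\section{Background: the input lattice}
\label{background}

\subsection{Complexes, paths and rankings}

A \emph{complex} is a family $\fS\subseteq\fN$ that contains all subsets of each of its members. We write $\cD$ for the set of complexes, ordered by inclusion, and $\fS^+$ for the set of maximal members of $\fS$. An \emph{edge} is a pair of complexes $\fS\subsetneq\fS'$ with no complex strictly between them. A \emph{path} is a sequence of consecutive edges going upward, and a \emph{maximal chain} is a path from $\emptyset$ to $\fN$.

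The \emph{input lattice} of \citet{APV} consists of the non-empty complexes. Like them, we adjoin the empty complex in order to speak of games. This merely prefixes every maximal chain with the edge from $\emptyset$ to $\{\emptyset\}$.

A \emph{ranking} of a family $\mathfrak F\subseteq\fN$ is a list of its members in which $B$ precedes $C$ whenever $B\subsetneq C$. Equivalently, each entry is minimal among the members not listed before it. We write $\cR(\mathfrak F)$ for the set of rankings, so that $|\cR(\emptyset)|=1$.

\begin{lemma}
\label{paths}
Each edge adds exactly one predictor. For complexes $\fS\subseteq\fT$, listing the predictors as they are added identifies the paths from $\fS$ to $\fT$ with the rankings of $\fT\setminus\fS$.
\end{lemma}

\begin{proof}
Let $B\in\fT\setminus\fS$. All subsets of $B$ lie in $\fT$, so $\fS\cup\{B\}$ is a complex exactly when $B$ is minimal in $\fT\setminus\fS$. Such a $B$ exists whenever $\fS\ne\fT$, which gives the first claim. It follows that a path to $\fT$ is made by repeatedly choosing a minimal member of the part of $\fT$ not yet added. This is also the rule that makes a ranking.
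\end{proof}

\subsection{Split distributions and their entropies}

For a complex $\fS$, let $M_\fS$ be the set of distributions $q$ of $(X,Y)$ whose marginals satisfy
\[
 q(X)=p(X),\qquad q(Y)=p(Y),\qquad q(A,Y)=p(A,Y)\quad\text{for all }A\in\fS\;.
\]
This set is compact and convex, and it contains $p$. The entropy $H$ therefore has a unique maximiser on it, the \emph{split distribution} $p_\fS$. We write
\[
 H_\fS=H(p_\fS)=\max_{q\in M_\fS}H(q)\;.
\]
If $\fS\subseteq\fT$ then $M_\fT\subseteq M_\fS$. At the top of the lattice we have $M_\fN=\{p\}$. At the bottom, subadditivity of entropy gives $p_\emptyset=p_{\{\emptyset\}}=p(X)\,p(Y)$.

\begin{lemma}
\label{gap}
For complexes $\fS\subseteq\fT$ we have $\kl(p_\fT\,\|\,p_\fS)=H_\fS-H_\fT$.
\end{lemma}

\begin{proof}
Write $m=p_\fS$, $q=p_\fT$ and $d=q-m$. We may assume $d\neq0$. Since $m$ and $q$ both meet the linear constraints of $M_\fS$, the vector $m+td$ lies in $M_\fS$ whenever it is nonnegative. This happens for $t$ in a compact interval $[a,b]\supseteq[0,1]$, on which the continuous function $f(t)=H(m+td)$ is largest at $t=0$. For $a<t<b$ the coordinates with $d(z)\ne0$ are positive, and $\sum_z d(z)=0$ gives
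\[
 f'(t)=-\sum_{z:\,d(z)\neq0}d(z)\log\big(m(z)+t\,d(z)\big)\;.
\]
As $t\downarrow a$, at least one of these coordinates tends to zero, and any that does has $d(z)>0$. Hence $f'(t)\to+\infty$, so the maximum is not at $a$. Thus $a<0<b$ and $f'(0)=0$. With the convention $0\log0=0$, this says that $\sum_z q(z)\log m(z)=\sum_z m(z)\log m(z)$. Therefore
\[
 \kl(q\,\|\,m)=-H(q)-\sum_z q(z)\log m(z)=H(m)-H(q)\;.\qedhere
\]
\end{proof}

\section{The information contribution as an average increment}
\label{definition}

Let $\mu$ be a probability distribution on the set $\Gamma$ of maximal chains, and let $\mu(\fS,\fS')$ be the probability that the chain uses the edge $(\fS,\fS')$. Let $\cE_A$ be the set of edges that add the predictor $A$. \citet{APV} define
\begin{equation}
\label{def}
 I^{(\mu)}_A=\sum_{(\fS,\fS')\in\cE_A}\mu(\fS,\fS')\,\kl(p_{\fS'}\,\|\,p_\fS)\;.
\end{equation}
The information contribution $I_A$ is the case of uniform $\mu$. The adjoined bottom edge changes no other edge weight, and it gives $I^{(\mu)}_\emptyset=0$.

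By Lemma~\ref{paths}, each maximal chain uses exactly one edge of $\cE_A$. So for any function $v:\cD\to\mathbb R$, the mean increment of $v$ at the step that adds $A$ is
\begin{equation}
\label{psi}
 \Psi^{(\mu)}_A(v)=\sum_{(\fS,\fS')\in\cE_A}\mu(\fS,\fS')\,\big(v(\fS')-v(\fS)\big)\;.
\end{equation}
The increments along each chain telescope, whence
\begin{equation}
\label{telescope}
 \sum_{A\in\fN}\Psi^{(\mu)}_A(v)=v(\fN)-v(\emptyset)\;.
\end{equation}

Now put $v_p(\fS)=\kl(p_\fS\,\|\,p_{\{\emptyset\}})$. Lemma~\ref{gap} shows that $v_p(\fS)=H_\emptyset-H_\fS$, and also that the divergence in \eqref{def} is $H_\fS-H_{\fS'}$, the increment of $v_p$. Consequently
\begin{equation}
\label{key}
 I^{(\mu)}_A=\sum_{(\fS,\fS')\in\cE_A}\mu(\fS,\fS')\,\big(H_\fS-H_{\fS'}\big)=\Psi^{(\mu)}_A(v_p)\;.
\end{equation}
Both theorems below are read off from this equation.

\section{Properties of the decomposition}
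\label{properties}

\begin{theorem}
\label{props}
Let $X$ and $Y$ have finite state sets and any joint distribution $p$. For every predictor $A$, the following hold.
\begin{enumerate}[I.]
\item $I_A\geq0$. (\emph{nonnegativity})
\item $\sum_{B\subseteq V}I_B=I(X;Y)$. (\emph{completeness})
\item Relabelling the inputs, and $A$ along with them, does not change $I_A$. (\emph{symmetry})
\item If $|A|>1$ and some $X_i\in A$ is almost surely a function of $Y$, then $I_A=0$. In particular, if $Y=(X_1,\dots,X_n)$ then $I_A=0$ whenever $|A|>1$. (\emph{singleton})
\item Suppose that $X_i=(X_i',X_i'')$ for all $i$ and $Y=(Y',Y'')$, with $(X',Y')$ independent of $(X'',Y'')$. Then $I_A=I'_A+I''_A$, where the terms on the right are the contributions of the corresponding predictors in the two subsystems. (\emph{additivity})
\end{enumerate}
Properties I, II, IV and V also hold for $I_A^{(\mu)}$, for any fixed $\mu$.
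\end{theorem}

\begin{proof}
We use \eqref{key} throughout. (I) holds because $M_{\fS'}\subseteq M_\fS$ on each edge. (II) follows from \eqref{telescope}, since $H_\emptyset-H_\fN=H(X)+H(Y)-H(X,Y)$. (III) holds because a relabelling permutes the maximal chains and carries the numbers $H_\fS$ along with them.

For (IV), let $X_i=g(Y)$ almost surely, and take $(\fS,\fS')\in\cE_A$ and $q\in M_\fS$. The proper subsets $\{X_i\}$ and $B=A\setminus\{X_i\}$ of $A$ both belong to $\fS$. The constraint for $\{X_i\}$ makes $X_i=g(Y)$ hold almost surely under $q$ too. So $(A,Y)$ is the same function of $(B,Y)$ under $q$ as under $p$, and the constraint for $B$ gives $q(A,Y)=p(A,Y)$. Thus $M_\fS=M_{\fS'}$ and $H_\fS=H_{\fS'}$.

For (V), use primes for the objects belonging to the two subsystems. Any $q\in M_\fS$ has marginals $q'\in M'_\fS$ and $q''\in M''_\fS$, so
\[
 H(q)\leq H(q')+H(q'')\leq H'_\fS+H''_\fS\;.
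\]
The product $p'_\fS\otimes p''_\fS$ attains this bound. It lies in $M_\fS$ because each constrained marginal of $p$ is the product of the corresponding marginals of $p'$ and $p''$. Hence $H_\fS=H'_\fS+H''_\fS$ for every $\fS$.
\end{proof}

The singleton property of \citet{APV} is the second sentence of (IV). The first sentence is stronger, as the target need only determine one member of the predictor.

\section{An example}
\label{example}

The \textsc{And} distribution, one of the examples of \citet{APV}, shows why zero probabilities need attention. Let $X_1$ and $X_2$ be independent fair bits, let $Y=X_1\wedge X_2$, and take $\fS=\{\emptyset,\{X_1\},\{X_2\}\}$. Under any $q\in M_\fS$ the inputs are uniform, and $Y=1$ forces $X_1=X_2=1$. Both of these events have probability $1/4$, so $q=p$. Thus $H_\fS=H_\fN$, and \eqref{key} gives $I_{\{X_1,X_2\}}=0$. By (II) and (III), each input then contributes $H(Y)/2=1-\frac38\log_2 3\approx0.4056$ bits.

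Here $p_\fS=p$ vanishes at four of the eight states, although every single-variable marginal is positive. It therefore lacks the exponential form with finite Lagrange multipliers on which the original proof of additivity is based, and that proof needs a further limiting argument in such cases. The proofs above apply without change.

\section{Cooperative game theory and uniform weights}
\label{games}

From now on $\mu$ is uniform, and we write $\Psi$ for $\Psi^{(\mu)}$.

\subsection{The axioms of Faigle and Kern}

Regard the predictors as players and the complexes as feasible coalitions. A \emph{game} is a function $v:\cD\to\mathbb R$ with $v(\emptyset)=0$; the function $v_p$ is an example. A \emph{value} $\Phi$ assigns a payoff $\Phi_A(v)\in\mathbb R$ to each player $A$ in each game $v$.

A complex $\fU$ is a \emph{carrier} of $v$ if $v(\fS)=v(\fS\cap\fU)$ for all $\fS\in\cD$. For a non-empty complex $\fS$, the \emph{inclusion game} $\zeta_\fS$ takes the value $1$ on complexes containing $\fS$ and $0$ on all others. The \emph{hierarchical strength} $h_\fS(A)$ of $A\in\fS$ is the fraction of rankings of $\fN$ in which $A$ is the last member of $\fS$ to appear. Note that $\sum_{A\in\fS}h_\fS(A)=1$.

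\begin{axiom}[Linearity]
The map $v\mapsto\Phi(v)$ is linear.
\end{axiom}

\begin{axiom}[Carrier]
$\sum_{A\in\fU}\Phi_A(v)=v(\fU)$ for every carrier $\fU$ of $v$.
\end{axiom}

\begin{axiom}[Hierarchical strength]
$h_\fS(A)\,\Phi_B(\zeta_\fS)=h_\fS(B)\,\Phi_A(\zeta_\fS)$ for every non-empty complex $\fS$ and all $A,B\in\fS$.
\end{axiom}

The \emph{Shapley value under precedence constraints} is the value satisfying these axioms. Its existence and uniqueness are due to \citet{FK}, and we reprove them as part of the theorem.

\subsection{The information contribution is the Shapley value}

\begin{theorem}[\citealp{APV}]
\label{main}
Let $X$ and $Y$ have finite state sets and any joint distribution $p$, and let $\mu$ be uniform on the maximal chains. For every predictor $A$,
\begin{multline}
\label{formula}
 \sum_{(\fS,\fS')\in\cE_A}\mu(\fS,\fS')\,\kl(p_{\fS'}\,\|\,p_\fS)\\
 =\sum_{\substack{\fS\in\cD\\ A\in\fS^+}}
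 \frac{|\cR(\fS\setminus\{A\})|\,|\cR(\fN\setminus\fS)|}{|\cR(\fN)|}
 \Big[\kl(p_\fS\,\|\,p_{\{\emptyset\}})-\kl(p_{\fS\setminus\{A\}}\,\|\,p_{\{\emptyset\}})\Big]\;.
\end{multline}
Moreover, exactly one value $\Phi$ satisfies Axioms 1--3, and $I_A=\Phi_A(v_p)$.
\end{theorem}

\begin{proof}
By \eqref{key}, the left side of \eqref{formula} is $\Psi_A(v_p)$. The edges in $\cE_A$ are the pairs $(\fS\setminus\{A\},\fS)$ with $A\in\fS^+$. A maximal chain through such an edge consists of a path from $\emptyset$ to $\fS\setminus\{A\}$, the edge itself, and a path from $\fS$ to $\fN$. By Lemma~\ref{paths} there are $|\cR(\fS\setminus\{A\})|\,|\cR(\fN\setminus\fS)|$ of these, out of $|\cR(\fN)|$ maximal chains in all. Substituting this proportion into \eqref{psi} proves \eqref{formula}.

It remains to show that $\Psi$ is the only value satisfying the axioms. It is linear by \eqref{psi}. If $\fU$ is a carrier of $v$, then adding a player outside $\fU$ never changes $v$. Such players receive zero, so by \eqref{telescope} the players in $\fU$ receive $v(\fN)=v(\fU)$ in total. Along any maximal chain, $\zeta_\fS$ jumps from $0$ to $1$ just when the last member of $\fS$ is added. By Lemma~\ref{paths} this gives $\Psi_A(\zeta_\fS)=h_\fS(A)$ for $A\in\fS$, and Axiom~3 follows.

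Conversely, let $\Phi$ satisfy the axioms, and fix a non-empty complex $\fS$. Every complex containing $\fS$ is a carrier of $\zeta_\fS$, so its members receive $1$ in total. For $A\notin\fS$, comparing the complexes $\fS\cup2^A$ and $(\fS\cup2^A)\setminus\{A\}$ gives $\Phi_A(\zeta_\fS)=0$. For $A\in\fS$, summing Axiom~3 over $B\in\fS$ gives $\Phi_A(\zeta_\fS)=h_\fS(A)$. So the axioms determine $\Phi$ on the inclusion games. These games form a basis, because the matrix $(\zeta_\fS(\fT))$, with the non-empty complexes listed by size, is triangular with unit diagonal. Hence $\Phi=\Psi$ by linearity.
\end{proof}

\section{Discussion}

The argument separates the roles of the distribution and of the weights. The distribution enters only through the numbers $H_\fS$. Nonnegativity, completeness, the singleton property and additivity hold along each chain separately, and so survive any averaging. Uniformity is used only for symmetry, for the coefficients in \eqref{formula} and for the axiom of hierarchical strength.

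Some form of the one analytic step, Lemma~\ref{gap}, has to appear in any proof. For $A=V$ the set $\cE_A$ has a single edge, which starts at $\fS=\fN\setminus\{V\}$, and \eqref{formula} becomes
\[
 \kl(p\,\|\,p_{\{\emptyset\}})=\kl(p\,\|\,p_\fS)+\kl(p_\fS\,\|\,p_{\{\emptyset\}})\;.
\]
This is itself a Pythagorean relation. What we have been able to discard is the surrounding theory: it is never necessary to know the functional form of a split distribution, or to describe the boundary of an exponential family. Our proof of Lemma~\ref{gap} does use the finiteness of the state sets, and we make no claim about continuous variables.

\begin{thebibliography}{99}

\bibitem[Amari(2001)]{Amari}
S.~Amari. Information geometry on hierarchy of probability distributions. \emph{IEEE Transactions on Information Theory}, 47(5):1701--1711, 2001.

\bibitem[Ay et~al.(2019)]{APV}
N.~Ay, D.~Polani and N.~Virgo. Information decomposition based on cooperative game theory. arXiv:1910.05979, October 2019. Journal version: \emph{Kybernetika}, 56(5):979--1014, 2020.

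\bibitem[Bertschinger et~al.(2014)]{BROJA}
N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost and N.~Ay. Quantifying unique information. \emph{Entropy}, 16(4):2161--2183, 2014.

\bibitem[Csisz\'ar(1975)]{Csiszar}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3(1):146--158, 1975.

\bibitem[Csisz\'ar and Shields(2004)]{CS}
I.~Csisz\'ar and P.~C. Shields. Information theory and statistics: a tutorial. \emph{Foundations and Trends in Communications and Information Theory}, 1(4):417--528, 2004.

\bibitem[Faigle and Kern(1992)]{FK}
U.~Faigle and W.~Kern. The Shapley value for cooperative games under precedence constraints. \emph{International Journal of Game Theory}, 21(3):249--266, 1992.

\bibitem[Harder et~al.(2013)]{HSP}
M.~Harder, C.~Salge and D.~Polani. Bivariate measure of redundant information. \emph{Physical Review E}, 87:012130, 2013.

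\bibitem[James et~al.(2019)]{JEC}
R.~G. James, J.~Emenheiser and J.~P. Crutchfield. Unique information via dependency constraints. \emph{Journal of Physics A}, 52:014002, 2019.

\bibitem[Kroupa et~al.(2022)]{KVV}
T.~Kroupa, S.~Vannucci and T.~Votroubek. Values of games for information decomposition. arXiv:2207.05519, 2022.

\bibitem[Rauh et~al.(2014)]{RBOJ}
J.~Rauh, N.~Bertschinger, E.~Olbrich and J.~Jost. Reconsidering unique information: towards a multivariate information decomposition. In \emph{IEEE International Symposium on Information Theory}, pages 2232--2236, 2014.

\bibitem[Rauh et~al.(2022)]{RBOMJ}
J.~Rauh, P.~K. Banerjee, E.~Olbrich, G.~Mont\'ufar and J.~Jost. Continuity and additivity properties of information decompositions. arXiv:2204.10982, 2022.

\bibitem[Schneidman et~al.(2003)]{SSBB}
E.~Schneidman, S.~Still, M.~J. Berry and W.~Bialek. Network information and connected correlations. \emph{Physical Review Letters}, 91:238701, 2003.

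\bibitem[Shapley(1953)]{Shapley}
L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem[Stanley(2012)]{Stanley}
R.~P. Stanley. \emph{Enumerative Combinatorics}, volume~1, second edition. Cambridge University Press, 2012.

\bibitem[Williams and Beer(2010)]{WB}
P.~L. Williams and R.~D. Beer. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.

\bibitem[Zwick(2004)]{Zwick}
M.~Zwick. An overview of reconstructability analysis. \emph{Kybernetes}, 33(5/6):877--905, 2004.

\end{thebibliography}

\end{document}
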